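# A Simpler Proof That Transformers Are in DLOGTIME-Uniform TC⁰

Claude

*Autonomous unpublished manuscript*

## Abstract

Chiang (2025) proved three upper bounds on transformers: exact average-hard attention transformers (AHATs), softmax-attention transformers (SMATs) with $O(\mathsf{poly}(n))$ bits of floating-point precision, and SMATs approximated to absolute error $2^{-O(\mathsf{poly}(n))}$ all lie in DLOGTIME-uniform $\mathsf{TC}^0$. The hardest step is to add floating-point numbers whose exponents may be exponentially far apart. We do this by computing modulo 1, which needs no decomposition of the summands into blocks. A single rounding argument then covers addition, multiplication, division and square root. Together with a closure argument that replaces the error analysis of softmax, this gives simpler proofs of all three bounds.

## 1 Introduction

A line of work has placed transformers in the circuit class $\mathsf{TC}^0$, so that they cannot solve $\mathsf{NC}^1$-complete problems unless $\mathsf{TC}^0=\mathsf{NC}^1$. The first results assumed $O(\log n)$ bits of precision on inputs of length $n$ (Merrill et al., 2022; Liu et al., 2023; Strobl, 2023; Merrill & Sabharwal, 2023a,b). Chiang (2025, Theorems 7, 13, 14 and Corollary 16) went well beyond this, obtaining DLOGTIME-uniform $\mathsf{TC}^0$ circuits for:

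- AHATs computed exactly (our Theorem 4);
- SMATs computed with $O(\mathsf{poly}(n))$-bit floating-point numbers (Theorem 9);
- SMATs up to absolute error $2^{-O(\mathsf{poly}(n))}$, and hence exact SMATs with that margin (Theorem 11 and Corollary 12).

We know of no simpler proof of these results than the original. Here we reprove them, assuming only that integer arithmetic is in $\mathsf{TC}^0$. Table 1 shows what changes.

**Table 1:** The steps of the two proofs.

| Step | Chiang (2025) | This paper |
|---|---|---|
| Adding $n$ floating-point numbers | form blocks by transitive closure, sum each, select the two largest, treat three cases | one formula modulo 1 (Lemma 6) |
| Correct rounding | separate arguments for binary operations, iterated sums and square roots | one argument, ending in a sign test (Lemma 8) |
| Final error | a bound on activations, and explicit estimates for softmax and inverse square root | one induction on scalar operations (Theorem 11) |
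| Lengths of numbers | an induction counting bits | not needed (Lemma 2) |

Several ingredients are borrowed. The rational arithmetic and the three power series below are standard (Reif & Tate, 1992; Hesse et al., 2002), and they are the ones Chiang uses. Computing modulo 1 from a short window of bits is the idea behind argument reduction (Payne & Hanek, 1983) and digit extraction (Bailey et al., 1997). Rounding by an approximation followed by a sign test appears in the sequential summation algorithm of Lefèvre (2017), and Chiang uses it for square roots. The closure argument follows the usual pattern of computable analysis (Ko & Friedman, 1982). Related parallel algorithms for sparse sums use signed-digit representations (Goodrich & Eldawy, 2016; Mattes & Weiß, 2021). Our contribution is the summation procedure of Lemma 6 and the shorter proof built around it.

## 2 Background

Let $[n]=\{1,\dots,n\}$. The symbol $\log$ without a subscript denotes the natural logarithm.

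### 2.1 Transformers

We use the same model as Chiang (2025); see Strobl et al. (2024) for full definitions. A transformer has a fixed number of layers, heads and coordinates. It is built from word and position embeddings, affine maps, dot-product attention, ReLUs, residual connections and, optionally, layer normalization

$$\mathbf{x}\mapsto\frac{\mathbf{x}-\mathrm{E}[\mathbf{x}]}{\sqrt{\mathrm{Var}[\mathbf{x}]+c}}\odot\gamma+\beta,\qquad c>0 .$$

Attention turns scores $s_j$ into weights $u_j/\sum_{j'}u_{j'}$. In a SMAT, $u_j=\exp s_j$. In an AHAT, $u_j$ is $1$ if $s_j=\max_{j'}s_{j'}$ and $0$ otherwise. The output is a scalar $T(w)$, and $T$ *recognizes* $L$ if $T(w)>0$ for $w\in L$ and $T(w)<0$ for $w\notin L$.

The computation therefore starts from the *initial values* (weights, constants and embeddings) and runs for a constant number of *stages*. Each stage loops over positions and coordinates, applying one of these operations in parallel to earlier values:

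- negation, multiplication, division, or the sum or maximum of $O(n)$ numbers;
- an equality test, only in average-hard attention;
- $\exp$ or square root, only in softmax attention and layer normalization.

A constant scaling of the scores has no effect in an AHAT and can be ignored there.

A uniform circuit must be able to produce the initial values. This is implicit in Chiang's theorems, and we state it explicitly. Some such assumption is necessary, since uncomputable weights or embeddings let transformers recognize undecidable languages (Dooley et al., 2026).

### 2.2 Complexity classes

We write $\mathsf{TC}^0$ for the languages and functions computed by DLOGTIME-uniform families of polynomial-size, constant-depth circuits with majority gates (Barrington et al., 1990). These functions have polynomially long outputs. They are closed under composition and under parallel application to the entries of a list, and they can select from and sort lists. These facts and the following theorem are collected by Jeřábek (2012, Section 2).

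**Theorem 1** (Barrington et al., 1990; Hesse et al., 2002). *For integers written in binary, comparison, subtraction, division with remainder, and the sum and product of a list are in $\mathsf{TC}^0$.*

**Lemma 2.** *Fix a representation of numbers by strings. If a transformer's initial values and each of its operations are computable in $\mathsf{TC}^0$, then so is its output.*

*Proof.* Each stage is in $\mathsf{TC}^0$ by parallel application, and the transformer is a composition of a constant number of stages. ∎

In particular, all intermediate values automatically have polynomial length.

### 2.3 Approximation error

A number $\hat z$ approximates $z$ with *absolute error* $\epsilon$ if $|\hat z-z|\le\epsilon$, and with *relative error* $\epsilon$ if $|\hat z-z|\le\epsilon|z|$. A relative error below $1$ preserves the sign, including the sign $0$. The precision parameters $k,p\ge1$ are given to algorithms in unary, and all other input numbers are in binary.

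## 3 Exact AHATs

For AHATs, rational arithmetic is all that is needed. We represent a rational number by an integer numerator and a positive integer denominator, not necessarily coprime.

**Lemma 3.** *For rational numbers, negation, division, comparison, floor, and the sum, product and maximum of a list are in $\mathsf{TC}^0$.*

*Proof.* Apply Theorem 1. Products and quotients act on numerators and denominators, floor is integer division, and comparison is cross-multiplication. A maximum is found by comparing all pairs. For sums,

$$\sum_i\frac{a_i}{b_i}=\frac{\sum_i a_i\prod_{j\ne i}b_j}{\prod_j b_j}.\qquad∎$$

**Theorem 4.** *Suppose an AHAT has rational weights and no layer normalization, and its position embeddings are $O(\mathsf{poly}(n))$-bit rationals computable in $\mathsf{TC}^0$. Then the language it recognizes is in $\mathsf{TC}^0$.*

*Proof.* By Lemmas 2 and 3, we can compute $T(w)$ exactly and test its sign. ∎

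## 4 SMATs with polynomial precision

We now consider floating-point arithmetic, in the same format as Chiang (2025).

**Definition 5.** A *$p$-bit float* is a number $m2^e$, stored as a pair of integers with $|m|\in\{0\}\cup[2^{p-1},2^p)$ and $e\in[-2^p,2^p)$. We write $\mathrm{round}_p(z)$ for the float nearest to $z$. Ties go to the even $m$, and any fixed symmetric rule applies if this does not decide.

In a *$p$-bit SMAT*, every sum of a list, product, quotient and square root is the exact result rounded once. The function $\exp$ is computed with relative error $2^{-p}$ whenever its value is *in range*, that is, between the least and greatest positive floats. Undefined operations, such as division by zero, return a fixed value.

For intermediate results we use *scaled rationals* $r2^e$, stored as a rational $r$ and an integer $e$. They can be multiplied and divided exactly in $\mathsf{TC}^0$. We can also compute $\lfloor\log_2|r|\rfloor$ for $r\neq0$: it is the difference between the lengths of the numerator and denominator, or one less, and a comparison decides which. So we can move powers of $2$ between $r$ and $e$ to normalize $r$. If $|e|$ is polynomially bounded, we can convert $r2^e$ to an ordinary rational.

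Addition is harder, because the exact sum can have exponentially many bits and its largest terms can cancel. But suppose we guess a scale $2^t$ somewhat larger than the sum $S$. Then $S/2^t$ is determined by its residue modulo $1$. The large terms contribute nothing to this residue, and the small terms contribute almost nothing.

**Lemma 6.** *Given integers $m_1,e_1,\dots,m_N,e_N$ and $k$, we can compute in $\mathsf{TC}^0$ a scaled rational that approximates $S=\sum_i m_i2^{e_i}$ with relative error $2^{-k}$. In particular, we can compute the sign of $S$.*

*Proof.* Let $\delta=2^{-k-5}$, and let $W$ be $k+5$ plus the bit length of $\sum_i|m_i|$. For each integer $t$, put

$$u_t=\sum_{i\,:\,t-W\le e_i<t}m_i2^{e_i-t},\qquad v_t=u_t-\left\lfloor u_t+\tfrac12\right\rfloor .$$

Output $v_t2^t$ for the largest $t$ with $|v_t|>\frac1{16}$, or $0$ if there is no such $t$. This is in $\mathsf{TC}^0$: only the values $t=e_i+j$ with $i\in[N]$ and $j\in[W]$ can have $v_t\ne0$, and each requires shifts of at most $W$ bits.

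Consider the terms of $S/2^t$ missing from $u_t$. Those with $e_i\ge t$ are integers. Those with $e_i<t-W$ have total magnitude at most $2^{-W}\sum_i|m_i|\le\delta$. So $v_t-S/2^t$ is within $\delta$ of an integer. Since $|v_t|\le\frac12$, that integer is $0$ whenever $|S/2^t|\le\frac14$. That is,

$$|S/2^t|\le\tfrac14\quad\Longrightarrow\quad|v_t-S/2^t|\le\delta. \tag{1}$$

If $S=0$, then $|v_t|\le\delta$ for every $t$, and the output is $0$. Otherwise, take $t_0$ with $\frac18<|S/2^{t_0}|\le\frac14$. By (1), $|v_{t_0}|>\frac1{16}$. Hence the selected $t$ is at least $t_0$, and (1) applies to it too. This gives $|S/2^t|>\frac1{16}-\delta\ge\frac1{32}$, and therefore

$$|v_t2^t-S|\le\delta2^t\le32\delta|S|=2^{-k}|S|.\qquad∎$$

**Lemma 7.** *Given $k$, we can compute in $\mathsf{TC}^0$ a scaled rational that approximates, with relative error $2^{-k}$:*

*(a) $\sqrt x$, for a scaled rational $x>0$;*

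*(b) $\exp x$, for a rational $x$.*

*Proof.* The series

$$\sqrt{1-y}=\sum_{i\ge0}\binom{1/2}{i}(-y)^i,\qquad \exp y=\sum_{i\ge0}\frac{y^i}{i!},\qquad -\log(1-y)=\sum_{i\ge1}\frac{y^i}{i}$$

all have coefficients in $[-1,1]$. For rational $y\in[0,\frac34]$, keeping the terms with $i<3j+6$ gives absolute error at most $4(\frac34)^{3j+6}\le2^{-j}$. These partial sums are sums of products of rationals, so they are in $\mathsf{TC}^0$ by Lemma 3, for $j$ in unary.

(a) Normalize $x=(1-y)4^q$ with $y\in(0,\frac34]$ and $q$ an integer. Then $\sqrt x=2^q\sqrt{1-y}$ and $\sqrt{1-y}\ge\frac12$, so $j=k+1$ suffices.

(b) Take the least $j$ with $\delta:=(2|x|+1)2^{-j}\le2^{-k}/3$. Let $\lambda\in[\frac12,\frac34]$ be the partial sum for $\log2=-\log(1-\frac12)$. Put $q=\lfloor x/\lambda\rfloor$ and $y=x-q\lambda\in[0,\frac34]$, and let $E$ be the partial sum for $\exp y$. Output $E2^q$. We have

$$\frac{E2^q}{\exp x}=\frac{E}{\exp y}\cdot\exp\bigl(q(\log2-\lambda)\bigr).$$

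The first factor lies in $[1-\delta,1]$. The second is within $2\delta$ of $1$, because $|q|\le2|x|+1$ and $|\exp h-1|\le2|h|$ for $|h|\le1$. So the relative error is at most $3\delta\le2^{-k}$. ∎

Lemma 6 serves twice in the next proof: it approximates sums, and its sign test settles the last bit of every correctly rounded operation.

**Lemma 8.** *Given $p$, the following are computable in $\mathsf{TC}^0$:*

*(a) comparison and maximum of floats;*

*(b) $\mathrm{round}_p(z)$, where $z$ is the sum of a list of floats, the square root of a float, or a scaled rational (in particular, a product or quotient of floats);*

*(c) a float that approximates $\exp x$ with relative error $2^{-p}$, for any float $x$ with $\exp x$ in range.*

*Proof.* (a) Lemma 6 gives the sign of a difference. For a maximum, compare all pairs.

(b) In each case we can compute a scaled rational $\hat z$ that approximates $z$ with relative error $2^{-p-2}$, by Lemma 6, by Lemma 7, or by taking $\hat z=z$. We can also compare $z$ exactly with any positive $\mu$ given as an integer times a power of $2$. For this, apply Lemma 6 to the appropriate expression:

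| $z$ | $z-\mu$ has the sign of |
|---|---|
| $\sum_i x_i$ | $\sum_i x_i-\mu$ |
| $\sqrt x$ | $x-\mu^2$ |
| $(a/b)2^e$ with $b>0$ | $a2^e-b\mu$ |

The case $z=0$ is immediate, so by symmetry assume $z>0$. A positive float $g$ is at distance at least $2^{-p}g$ from every other float. If $g$ lies between $z$ and $\hat z$, then $|z-g|\le2^{-p-2}z<2^{-p-1}g$, so $z$ rounds to $g$.

Consequently, if $\hat z$ is at least the greatest float, that float is the answer. Otherwise, normalize $\hat z$ and read off the consecutive floats $f\le\hat z<f'$. Either $z\in[f,f']$, or one of $f,f'$ lies between $z$ and $\hat z$. In both cases $z$ rounds to $f$ or $f'$, and comparing $z$ with $\mu=(f+f')/2$ tells us which, including ties.

(c) Let $u=2^{-p}$. If $|x|<u/2$, output $1$, which has relative error $|\exp(-x)-1|\le u$. If $|x|>2^{p+1}$, then $z=\exp x$ is out of range; output the greatest float if $x>0$, and $0$ if $x<0$.

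Otherwise, the exponent of $x$ has magnitude $O(p)$, so we can convert $x$ to a rational. Use Lemma 7 to compute $\hat z$ with relative error $u^2/4$, and output $\mathrm{round}_p(\hat z)$. For $z$ in range, the relative error of $\mathrm{round}_p(z)$ is at most $\frac{1/2}{2^{p-1}+1/2}=\frac u{1+u}$. Since $\mathrm{round}_p(\hat z)$ is at least as close to $\hat z$ as $\mathrm{round}_p(z)$ is,

$$|\mathrm{round}_p(\hat z)-z|\le|\mathrm{round}_p(z)-z|+2|\hat z-z|\le\Bigl(\frac u{1+u}+\frac{u^2}2\Bigr)z\le uz.\qquad∎$$

The error bound does not determine $\exp$ uniquely. Like Chiang, we have constructed an implementation that meets it. The next theorem holds for ours and for every other implementation in $\mathsf{TC}^0$.

**Theorem 9.** *Let $T$ be a $p(n)$-bit SMAT with $p(n)\in O(\mathsf{poly}(n))$, where $p(n)$ and the initial values are computable in $\mathsf{TC}^0$. Then the language that $T$ recognizes is in $\mathsf{TC}^0$.*

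*Proof.* By Lemmas 2 and 8, we can compute the floating-point output of $T$ and test its sign. ∎

## 5 SMATs with $2^{-O(\mathsf{poly}(n))}$ error

Finally, let $T$ compute with exact real numbers. We show that the property we want of its output passes from each stage to the next.

**Definition 10.** A polynomially long list of real numbers depending on $w$ is *approximable* if, for every polynomial $k$ with nonnegative integer coefficients, some $\mathsf{TC}^0$ function of $w$ outputs rationals that approximate its entries with absolute error $2^{-k(n)}$, where $n=|w|$.

For example, rational weights are approximable, as are rational position embeddings computable in $\mathsf{TC}^0$.

**Theorem 11.** *If the initial values of a SMAT $T$ are approximable, then so is its output. Hence, for every $\epsilon(n)\in2^{-O(\mathsf{poly}(n))}$, there is a $\mathsf{TC}^0$ function $\hat T$ with $|\hat T(w)-T(w)|\le\epsilon(|w|)$ for all $w$.*

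*Proof.* Subtract the maximum score before each softmax, which leaves the attention weights unchanged. Now $\exp$ is applied only to nonpositive numbers, and each softmax denominator is at least $1$. Fix a rational $\sigma$ with $0<\sigma\le\min(1,c)$ for every layer normalization constant $c$, taking $\sigma=1$ if there are none. Every denominator and every argument of a square root is at least $\sigma$. So $T$ is unchanged if we replace division, square root and $\exp$ by

$$\frac{x}{\max(y,\sigma)},\qquad\sqrt{\max(x,\sigma)},\qquad\exp\min(x,0).$$

Every operation is now defined for all real arguments.

Suppose that the values computed before some stage are approximable. Taking $k=0$ in Definition 10 gives approximations of polynomial length, so these values have magnitude $2^{O(\mathsf{poly}(n))}$. Choose $R=2^{r(n)}$, for a polynomial $r$, so that all of them have magnitude at most $R-1$. Make $R$ also at least $2$, at least $1/\sigma$, and at least the number of terms in any sum.

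On arguments in $[-R,R]$, each operation is $R^4$-Lipschitz in the maximum norm. Indeed, the constant is:

- $1$ for negation, maximum and $\exp$;
- at most $R$ for sums and square root;
- $2R$ for multiplication;
- $1/\sigma+R/\sigma^2$ for division.

On rational arguments in $[-R,R]$, each operation can also be evaluated in $\mathsf{TC}^0$ with absolute error $2^{-k}$, for any polynomial $k=k(n)$. Lemma 3 evaluates all but square root and $\exp$ exactly. For $\exp$ at an argument below $-k$, output $0$. In the remaining cases the value lies between $2^{-O(\mathsf{poly}(n))}$ and $R$, so apply Lemma 7 with relative error $2^{-k}/R$, normalize, and convert to a rational.

To approximate the results of the stage within $2^{-k}$, approximate its arguments within $2^{-k-1}R^{-4}$ and evaluate the operation on them within $2^{-k-1}$. Thus the results are approximable. Since there are only a constant number of stages, the theorem follows by induction. ∎

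Say that $T$ recognizes $L$ *with margin* $\epsilon(n)$ if it recognizes $L$ and $|T(w)|>\epsilon(|w|)$ for all $w$.

**Corollary 12.** *If a SMAT with approximable initial values recognizes $L$ with margin $2^{-O(\mathsf{poly}(n))}$, then $L$ is in $\mathsf{TC}^0$.*

*Proof.* Apply Theorem 11 with $\epsilon$ equal to the margin. Then $\hat T(w)$ has the same sign as $T(w)$. ∎

## 6 Limitations and Conclusions

All three bounds follow from integer arithmetic, three power series, and a sum modulo 1. One small gain in generality is that Theorem 11 uses no constant bound on activations, so it also covers position embeddings as large as $2^{O(\mathsf{poly}(n))}$.

The main restrictions of the original results remain. Theorem 9 rounds each sum once, and does not address rounding after every addition as in Li et al. (2024). Corollary 12 needs a margin, and our argument does not determine the sign of an exact SMAT's output without one.
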